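# Square-Root Bounds on the Cost of Many Items in Diversity Exposure Maximization with Exponential Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that wants to widen the range of opinions its users see must decide which articles to recommend, and to whom. The algorithm of Matakos, Aslay, Galbrun and Gionis for this task uses one copy of the network for each of the $h$ articles. In most of their experiments, sharing probabilities decay exponentially with the distance between leanings. An instance with $n$ users and $m$ edges then has size only $O(n+m+h)$, and we ask how far the factor $h$ can be reduced.

Suppose the budget $k$ is at most $n$ and the pool has a moderate article on each side. We show that all but $\tilde O(k\sqrt n/\epsilon)$ articles can be discarded, without reading any edge, at the loss of an $\epsilon$ fraction of the optimum. For constant $k$ and $\epsilon$, this gives a $(1/2-\epsilon)$-approximation in time $\tilde O(h+(m+n)\min\{h,\sqrt n\})$. When base sharing rates may be as large as 1, both bounds are essentially optimal. The first is optimal among rules that ignore the edges. The second is optimal under the $k$-Cycle Hypothesis, for every constant approximation ratio. For a fixed base rate below 1, that hypothesis makes the factor $h$ necessary up to $h=n^{1/4}$.

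## 1 Introduction

People tend to share articles they agree with, so many users of a social network see only a narrow part of a debate. A platform can counter this by recommending a few articles to a few users and letting the articles spread. On an active topic, the pool of candidate articles may be very large.

Matakos et al. [1] formalized this task as *diversity exposure maximization* and gave a $(1/2-\epsilon)$-approximation algorithm, TDEM. They regard the problem as much harder than influence maximization, and their algorithm works on a multigraph with $hm$ edges. For arbitrary item-specific probabilities, that is the size of the input. Most of their experiments, however, compute the probabilities from leanings by an exponential formula. In that model, input size does not rule out a near-linear algorithm like those known for influence maximization.

The running time depends on *how many leanings a network can tell apart*. A chain of $n$ like-minded users reacts to a change of order $1/n$ in the leaning of an article. Yet the chain is this selective only near its own leaning. We show that, over the whole spectrum, $n$ users can tell apart only about $\sqrt n$ leanings. We also show that a network can route that many articles separately, so that each one poses its own reachability question.

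Our results concern the exponential model with a fixed decay rate. The upper bounds assume $k\le n$ and a moderate item on each side.

- We split the spectrum into $\tilde O(\sqrt n/\epsilon)$ cells within which items are nearly interchangeable. The cells depend only on the user leanings, and keeping $k$ items per cell suffices (Theorem 1).
- With base rates up to 1, we show that any constant approximation ratio can require $\Omega(\sqrt n)$ distinct leanings. For $k$ up to a constant fraction of $n$, a rule that ignores the edges must keep $\Omega(k\sqrt n)$ items (Theorem 2).
- Under the $k$-Cycle Hypothesis, no constant-factor approximation improves polynomially on the time $(m+n)\min\{h,\sqrt n\}$, even with budget 1. This uses base rate 1. For smaller rates, including the value $1/4$ in [1], we prove the same with $n^{1/4}$ in place of $\sqrt n$ (Theorem 3).
- We give a $(1/2-\epsilon)$-approximation whose time, for constant $k$ and $\epsilon$, is $\tilde O(h+(m+n)\min\{h,\sqrt n\})$ (Theorem 4).

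In particular, take sparse networks, $h=n$ items, a constant budget and base rates up to 1. Under the hypothesis, the optimal exponent of the running time is exactly $3/2$. For influence maximization it is 1.

## 2 Related work

**Influence maximization.** Kempe et al. [2] introduced the single-item problem. Reverse-reachable sets approximate it in near-linear time for constant budgets [3, 4], and recent work removes the dependence on the budget [5, 6]. Under a matroid constraint, the ratio $1/2$ can be raised to $1-1/e-\epsilon$ [7, 8], and $1-1/e$ cannot be beaten unless P = NP [9]. These results do not address the number of items. Our pruning step can precede any such algorithm.

**Sensitivity of cascades.** He and Kempe [10] studied the instability of influence under perturbations. Chen et al. [11] showed that multiplying all probabilities by $1+\lambda$ changes the spread by a factor of at most $(1+\lambda)^n$. Kalimeris et al. [12] covered the parameter space of a parametric cascade model using a Lipschitz constant of $nm$. These two results are the closest to Theorem 1, and they lead to at least linearly many cells. Our Lemma 2 adapts the exploration argument of Aizenman, Kesten and Newman [13] and of O'Donnell and Servedio [14]. Our version charges users rather than edges, and it covers rare events and probabilities near 1.

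**Fine-grained complexity.** We use the hypothesis of Ancona et al. [15] together with color coding [16]. Our filters are amplifiers in the sense of Moore and Shannon [17]; see also Dubiner and Zwick [18]. We know of no earlier superlinear lower bound for approximating diversity of exposure within a ratio that is attainable in polynomial time.

## 3 Problem definition

**Notation.** The network is a directed graph $(V,E)$ with $n$ users and $m$ edges. An edge $(u,v)$ means that $v$ follows $u$. The pool $H$ has $h$ items. We map the leaning scale $[-1,1]$ of [1] affinely to $[0,1]$, and write $s_v$ and $x_i$ for the leanings of user $v$ and item $i$. The notation $\tilde O$ hides logarithmic factors.

**Cascade model.** For an item of leaning $x$, the edge $(u,v)$ is *live* with probability

$$p_{uv}(x)=\beta_{uv}\exp\big(-\gamma\max\{|x-s_u|,|x-s_v|\}\big),\tag{1}$$

independently over edges and items. Here $\beta_{uv}\in(0,1]$ is the *base rate*. The decay rate $\gamma>0$ is fixed, and hidden constants may depend on it. Formula (1) is the function $\Phi_{\beta,\gamma}$ of [1], whose default values are $\beta=1/4$ and $\gamma=2$. Evaluating (1) and drawing a random number each count as one step.

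An assignment is a set $A\subseteq V\times H$. It is feasible if $|A|\le k$ and each user $u$ receives at most $k_u$ items, where $k_u\ge1$. Item $i$ starts at $A_i=\{u:(u,i)\in A\}$ and reaches every user to whom a live path leads from $A_i$. Let $q_v(U,x)$ be the probability that an item of leaning $x$ started at $U$ reaches $v$.

**Score and gain.** The points $0$, $1$, $s_v$ and the leanings of the items reaching $v$ cut $[0,1]$ into gaps. The diversity level of $v$ is one minus the sum of the squared gap lengths. The *score* $F(A)$ is the expected sum of these levels, and the *gain* is $\Delta(A)=F(A)-F(\emptyset)$.

Let $J$ be the interval between two independent uniform points of $[0,1]$. The sum of squared gaps is the probability that both points fall in the same gap. Hence a set $X$ of leanings raises the level of $v$ by

$$\varphi_v(X)=\Pr[\,s_v\notin J\ \text{ and }\ J\cap X\ne\emptyset\,].\tag{2}$$

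For example, $\varphi_v(\{x\})=2(x-s_v)(1-x)$ when $x\ge s_v$. A user of leaning 0 has level 0 if no item arrives, and level at least $3/8$ if an item in $[1/4,3/4]$ arrives.

**Assumptions.** We assume that $k\le n$ and that $H$ contains an item in $[1/8,3/8]$ and an item in $[5/8,7/8]$. The evenly spaced pool of [1] has this property. Our lower-bound instances satisfy both assumptions.

**Problem 1.** Given $(V,E)$, the leanings, the base rates, $k$ and the bounds $k_u$, find a feasible assignment of maximum gain.

We write $\mathrm{OPT}$ for the maximum gain. Since $F(\emptyset)\ge0$, a $\rho$-approximation of the gain is also a $\rho$-approximation of the score, which is the objective in [1]. We prove upper bounds for the gain and lower bounds for the score, so each result holds for both.

**Lemma 1.** $\mathrm{OPT}\ge 3k/32$.

*Proof.* Choose any $k$ users. To each one with $s_v\le1/2$, give an item of leaning $x\in[5/8,7/8]$. That user gains at least $2(x-1/2)(1-x)\ge3/32$. Treat the others symmetrically. By (2), further exposures cannot lower any level. ∎

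## 4 Theoretical analysis

### 4.1 Sensitivity of reachability

We first bound the response of a reachability probability to a scaling of all edge probabilities.

**Lemma 2.** Let the edges of a directed graph be live independently, with probabilities $p_e\in(0,1)$. Let $Q>0$ be the probability that $v$ is reachable from $U$. Let $\pi_u$ be the largest probability of an edge leaving $u$, or 0 if there is none. For every $\tau\in(0,1]$,

$$\sum_e p_e\frac{\partial\ln Q}{\partial p_e}\le\frac1\tau\ln\frac1Q+\sum_u\min\Big\{1,\frac{\tau}{1-\pi_u}\Big\}.$$

*Proof.* Search backwards from $v$, starting with $R=\{v\}$. While there is an unexamined edge $(u,w)$ with $w\in R$ and $u\notin R$, examine the first such edge in a fixed order, and add $u$ to $R$ if it is live. The transcript determines the event $\mathcal E$ that $U$ reaches $v$. At most one examined live edge leaves each user.

Put $Y_e=1$ if $e$ is live and $Y_e=-p_e/(1-p_e)$ otherwise. Let $Z$ be the sum of $Y_e$ over the examined edges. The probability of a transcript is a product of factors $p_e$ and $1-p_e$, and the operator $\sum_e p_e\,\partial/\partial p_e$ multiplies it by $Z$. So the left side of the lemma equals $\mathbb E[Z\mid\mathcal E]$.

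Let $c_u=\min\{\tau,\tau^2/(1-\pi_u)\}$. We claim that every edge $e$ leaving $u$ satisfies

$$\mathbb E\exp\big(\tau Y_e-c_u\mathbf 1[e\text{ is live}]\big)\le1.\tag{3}$$

If $c_u=\tau$, the exponent is never positive. Otherwise $\tau^2/(1-p_e)\le c_u\le\tau$. We have $\mathbb EY_e=0$, $\mathbb EY_e^2=p_e/(1-p_e)$, and $e^y\le1+y+y^2$ for $y\le1$. Therefore

$$\mathbb Ee^{\tau Y_e}\le1+\tau^2p_e/(1-p_e)\le1+p_ec_u.$$

The term $c_u$ in (3) lowers this expectation by $p_ee^{\tau-c_u}(e^{c_u}-1)\ge p_ec_u$. This proves (3).

Each examined edge is independent of the preceding transcript, so the product of the exponentials in (3) is a supermartingale. Each $c_u$ is subtracted at most once, which gives $\mathbb Ee^{\tau Z}\le\exp(\sum_uc_u)$. By Jensen's inequality, $Q\exp(\tau\,\mathbb E[Z\mid\mathcal E])\le\mathbb Ee^{\tau Z}$. Take logarithms and divide by $\tau$. ∎

### 4.2 Pruning the pool

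Under (1), $\pi_u$ is close to 1 only for items close to $s_u$. We therefore use narrow cells where many users have similar leanings, and wider cells elsewhere.

Fix $\epsilon\in(0,1/100]$. Cut $[0,1]$ into $r=\lceil\sqrt n\rceil$ equal *blocks*. Give each user $v$ three *marks*, at $0$, $s_v$ and $1$, and let $n_b$ be the number of marks in block $b$. Define

$$\omega_b=\sum_{b'}\frac{n_{b'}}{1+|b-b'|},\qquad \Lambda=2+\ln\frac n\epsilon,\qquad K_b=(2\gamma+3)(r\Lambda+\omega_b).$$

Cut block $b$ into $\lceil K_b/(r\epsilon)\rceil$ equal *cells*, each of width at most $\epsilon/K_b$. Since $\sum_b\omega_b\le6n(1+\ln r)$, there are $O(\epsilon^{-1}\sqrt n\log(n/\epsilon))$ cells. All the $K_b$ can be computed in time $O(n+r^2)=O(n)$, and an item can then be located in constant time.

Moving an item changes whom it reaches and what it contributes on arrival. The next two lemmas bound these effects.

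**Lemma 3.** If $x$ and $y$ lie in the same cell, then $q_v(U,y)\ge(1-\epsilon)\,q_v(U,x)-\epsilon/n$ for all $U$ and $v$.

*Proof.* Write $q(z)=q_v(U,z)$, and let the cell lie in block $b$. We may assume $q(x)>\epsilon/n$. Then $q$ is positive and continuous on $[0,1]$. For all but finitely many $z$, every edge has $p_e(z)<1$ and $|p_e'(z)|=\gamma p_e(z)$. Also $\pi_u\le e^{-\gamma|z-s_u|}$, so $1/(1-\pi_u)\le1+1/(\gamma|z-s_u|)$.

Reachability is monotone in each $p_e$. Thus Lemma 2, with $\tau=1/r$, gives

$$|(\ln q)'(z)|\le\gamma r\ln\frac1{q(z)}+\frac{\gamma n}r+\sum_u\min\Big\{\gamma,\frac1{r|z-s_u|}\Big\}.$$

Suppose the index of the block of $s_u$ differs from $b$ by $j$. The term of $u$ is at most $\gamma$ if $j\le1$, and at most $1/(j-1)$ otherwise. In both cases it is at most $(2\gamma+3)/(1+j)$. Since $n/r\le r$, we get $|(\ln q)'(z)|\le K_b$ wherever $q(z)\ge\epsilon/(en)$.

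To fall from $q(x)$ to that threshold, $\ln q$ would have to drop by more than 1, which takes a distance greater than $1/K_b$. The cell is narrower than this, so the bound holds throughout it. Hence $q(y)\ge e^{-\epsilon}q(x)$. ∎

**Lemma 4.** Let $S$ be a set of at most $k$ items, and let $y_i$ lie in the cell of $x_i$ for each $i\in S$. There are numbers $\eta_v\ge0$ with $\sum_v\eta_v\le2\epsilon k$ such that, for all $v$ and $I\subseteq S$,

$$\varphi_v(\{y_i:i\in I\})\ge(1-\epsilon)^2\varphi_v(\{x_i:i\in I\})-\eta_v.$$

*Proof.* Let $w_i=|x_i-y_i|$. Call $i$ *close* to $v$ if a mark of $v$ is at distance less than $w_i/\epsilon$ from $x_i$.

By (2), $\varphi_v$ is twice the area of a set of intervals $[\xi,\xi']$. Give intervals to the right of $s_v$ the coordinates $(\xi-s_v,\,1-\xi')$. A leaning $x>s_v$ then contributes the rectangle $[0,x-s_v]\times[0,1-x]$. On the left, in the coordinates $(\xi,\,s_v-\xi')$, a leaning $x<s_v$ contributes $[0,x]\times[0,s_v-x]$.

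First move the items that are not close to $v$. Each stays on its side of $s_v$, and each side of its rectangle keeps a $1-\epsilon$ fraction of its length. On either side of $s_v$, the new union of rectangles thus contains the old union scaled by $1-\epsilon$. This accounts for the factor $(1-\epsilon)^2$.

Next move the close items one at a time. Moving $i$ affects the event in (2) only if an endpoint of $J$ lies between $x_i$ and $y_i$, which has probability at most $2w_i$. So we may take $\eta_v=2\sum_{i\text{ close to }v}w_i$.

If $x_i$ is in block $b$, then $w_i/\epsilon\le1/K_b\le1/r$. The marks that make $i$ close therefore lie in blocks $b-1$, $b$ and $b+1$, which hold at most $2\omega_b$ marks. Item $i$ contributes at most $4\omega_b\epsilon/K_b\le2\epsilon$ to $\sum_v\eta_v$. ∎

**Theorem 1.** Under the assumptions of Section 3, the following hold.

(a) Moving items within their cells lowers the gain of any feasible assignment by at most $35\epsilon\,\mathrm{OPT}$.

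(b) Form $H'$ by keeping any $k$ items from each cell, or all of them if there are fewer. Then $|H'|=O(k\epsilon^{-1}\sqrt n\log(n/\epsilon))$, and the maximum gain on $H'$ is at least $(1-35\epsilon)\,\mathrm{OPT}$.

*Proof.* A feasible assignment $A$ uses at most $k$ items, and they reach a user $v$ independently. The expected gain of $v$ is monotone and 1-Lipschitz in each arrival probability. Multiplying all these probabilities by $1-\epsilon$ keeps at least a $1-\epsilon$ fraction of it. Indeed, if each arriving item is deleted with probability $\epsilon$, an interval in (2) that contained an item still does so with probability at least $1-\epsilon$.

By Lemmas 3 and 4, the gain after the move is therefore at least

$$(1-\epsilon)^3\Delta(A)-nk\cdot\frac\epsilon n-2\epsilon k\ \ge\ \Delta(A)-3\epsilon\,\mathrm{OPT}-3\epsilon k.$$

Lemma 1 gives $3k\le32\,\mathrm{OPT}$, which proves (a).

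For (b), map the items of an optimal assignment injectively to items of $H'$ in the same cells. This preserves feasibility, and (a) applies. ∎

### 4.3 Limits of pruning

The number of cells and the number of retained items in Theorem 1 are both optimal, up to a logarithmic factor, when $\epsilon$ is constant.

**Theorem 2.** For every $\rho\in(0,1]$ there is $c>0$ such that the following hold for infinitely many $n$.

(a) There is an instance with all base rates 1 in which every feasible assignment with at most $c\sqrt n$ distinct leanings has less than $\rho$ times the optimal score. This holds even if the assignment may use new items of arbitrary leanings.

(b) For every $k\le cn$, there is a family of instances with base rates in $\{1/k,1\}$ that differ only in their edges and have the following property. Any fixed subset of at most $ck\sqrt n$ items yields less than $\rho$ times the optimal score on at least half of the family.

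*Proof.* Put $\kappa=1+4/\gamma$, and fix an integer $C>16e^\gamma(4+\kappa)/(3\rho)$. For an integer $r\ge4$ and $j=1,\dots,r$, let $z_j=1/4+j/(2r)$. Let $P_j$ be a directed path of $Cr$ users of leaning $z_j$, with base rates 1. Add an *audience* of $B=C^2r^2$ users of leaning 0, who have no followers.

Then $n=B+B/C$. With $c=1/(2C^2)$ we have $c\sqrt n\le r/C$ and $cn\le r^2$.

In both parts $k\le r^2$. So the path users and the directly seeded audience members together contribute at most $2B/C$ to any score. Moreover, a pair seeded on $P_j$ whose leaning is at distance at least $1/(4r)$ from $z_j$ reaches in expectation at most

$$\sum_{l\ge0}e^{-\gamma l/(4r)}\le1+4r/\gamma\le\kappa r\tag{4}$$

path users.

(a) Give each path user $C$ private followers from the audience. Take $k=r$, $k_u=1$ and one item at each $z_j$. Seeding the head of each path with its own item scores at least $\frac38e^{-\gamma}B$.

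Now suppose that at most $r/C$ leanings are used. At most $r/C$ of the $z_j$ are at distance less than $1/(4r)$ from a used leaning, and their paths have at most $B/C$ audience members. By (4), the other paths expose at most $r\cdot\kappa r\cdot C=\kappa B/C$ audience members in expectation. The score is at most $(3+\kappa)B/C$, and the choice of $C$ gives (a).

(b) Take $k_u=k$ and $k$ items at each $z_j$. In the $j$-th instance, each user of $P_j$ has $Cr$ private followers from the audience, at base rate $1/k$. Seed the head of $P_j$ with all $k$ items at $z_j$. Each audience member is exposed with probability at least $1-(1-e^{-\gamma}/k)^k\ge e^{-\gamma}/2$, so the score is at least $\frac3{16}e^{-\gamma}B$.

For at least half of the indices $j$, a subset of at most $kr/C$ items has at most $2k/C$ items at $z_j$. Consider such an instance. Each item at $z_j$ exposes at most $B/k$ audience members through edges, in expectation. By (4), each pair with another leaning exposes at most $\kappa r\cdot Cr/k$. The score is at most $(4+\kappa)B/C$, and the choice of $C$ gives (b). ∎

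Part (a) also bounds the number of cells in partitions chosen with full knowledge of the instance, because all items of a cell may be moved to one point.

### 4.4 Hardness of fast approximation

We now turn to arbitrary algorithms. In the following hypothesis we write $L$ for the cycle length, since $k$ is our budget.

**Hypothesis 1** ($k$-Cycle Hypothesis [15], randomized form)**.** For every $\delta>0$ there is an $L$ such that no randomized algorithm decides, in time $O(M^{2-\delta})$, whether a directed graph with $M$ edges has a cycle of length $L$.

In this subsection all base rates equal one rational constant $\beta\in(0,1]$. Every edge then has probability at least $p_0=\beta e^{-\gamma}$ for every item.

**Definition 1** (Filter)**.** A $(z,\sigma,\eta)$-filter is an acyclic network with an entry and an exit. An item at the entry reaches the exit with probability at least $p_0^2/2$ if its leaning is $z$. It does so with probability at most $\eta$ if its leaning is at distance at least $\sigma$ from $z$.

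**Lemma 5.** For $z\in[0,1]$ and $\sigma,\eta\in(0,1/2)$, there is $t=O(\sigma^{-1}\log\frac1{\sigma\eta})$ such that a $(z,\sigma,\eta)$-filter can be built in time $O(t)$ if $\beta=1$, and in time $O(t^3)$ if $\beta<1$. Its number of edges is linear in its number of users.

The proof is in the Appendix.

**Theorem 3.** Fix $\rho\in(0,1]$ and $0<\delta\le\alpha$, where $\alpha\le1/2$ if $\beta=1$ and $\alpha\le1/4$ if $\beta<1$. Under Hypothesis 1, no algorithm running in time $O((m+n)\,n^{\alpha-\delta})$ finds, with probability at least $2/3$, a $\rho$-approximation of the score on all instances with $h\le n^\alpha$. This holds even for $k=1$ and acyclic networks with $m=O(n)$.

*Proof.* Suppose such an algorithm exists. Fix $L\ge3$ and a directed graph with $M$ edges. By adding or removing isolated vertices, assume it has $2M$ vertices.

*From cycles to reachability.* Color the vertices independently and uniformly with $0,\dots,L-1$. Keep only the edges that increase the color by 1 modulo $L$. Split each vertex of color 0 into a source $a$, which keeps its outgoing edges, and a sink $a'$, which keeps its incoming edges. Call the resulting acyclic graph $G_1$.

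A path from $a$ to its own sink $a'$ has $L$ edges and gives a cycle of length $L$. Conversely, a given cycle of length $L$ yields such a path with probability at least $L^{-L}$.

Divide the source–sink pairs into $O(M^{1-\alpha})$ batches of size $h=\lfloor M^\alpha\rfloor$, padding the last batch with isolated pairs. We may assume $h\ge4$. Fix a batch $(a_1,a_1'),\dots,(a_h,a_h')$, and call $j$ *good* if $a_j$ reaches $a_j'$ in $G_1$.

*The instance.* Item $j$ has leaning $z_j=1/4+j/(2h)$. Put $c_0=\frac3{32}p_0^{L+9}$, fix an integer $C>3/(\rho c_0)$, and let $\eta=1/(2Ch)$. A *module* consists of the following parts.

- A copy of $G_1$, and a hub.
- For each $j$, a first $(z_j,\frac1{2h},\eta)$-filter, with an edge from its exit to $a_j$.
- For each $j$, a second such filter, with an edge from $a_j'$ to its entry and an edge from its exit to the hub.
- An audience of $B=CN_0$ followers of the hub, where $N_0$ is the number of other users in the module.

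The network has $C$ disjoint modules and a root, which has an edge to the entry of every first filter. All users outside the filters have leaning 0. The budget is $k=1$.

*A good item at the root scores highly.* Let $j$ be good. Item $j$ reaches a given audience member if it crosses its two filters in that module and $L+5$ further edges. This has probability at least $(p_0^2/2)^2p_0^{L+5}$. The score is therefore at least $c_0CB>3B/\rho$.

*Every other assignment scores at most $3B$.* Users outside the audiences contribute at most $CN_0+1\le2B$. A seed other than the root reaches only one module, and so at most $B$ audience members.

Now seed the root with an item $j$ that is not good. A path to a hub crosses a first filter of some index $j_1$ and a second filter of some index $j_2$, where $a_{j_1}$ reaches $a'_{j_2}$ in $G_1$. One of these indices differs from $j$. By a union bound over the filters of a module, its hub is reached with probability at most $2h\eta=1/C$. Again at most $B$ audience members are exposed in expectation.

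Thus, if the batch has a good index, every $\rho$-approximate solution uses a good item. We test the returned item by one search of $G_1$.

*Running time.* By Lemma 5, the filters have total size $\tilde O(h^2)$ if $\beta=1$ and $\tilde O(h^4)$ if $\beta<1$. In both cases this is $\tilde O(M)$. So $M\le n=\tilde O(M)$, $m=O(n)$ and $h\le n^\alpha$. All batches together take time

$$O(M^{1-\alpha})\cdot\tilde O(M^{1+\alpha-\delta})=\tilde O(M^{2-\delta}).$$

Repeating with $O(L^L)$ colorings detects cycles of length $L$ in time $O(M^{2-\delta/2})$. Since $\delta$ does not depend on $L$, this contradicts Hypothesis 1. ∎

With $k=1$, duplicating items changes nothing in the reduction. The lower bound for the largest allowed $\alpha$ therefore also applies to larger pools, up to $h=n$.

## 5 A scalable approximation algorithm

We now combine pruning with sampling. The sampling step is a variant of the reverse co-exposure sets of [1], with a halving schedule as in [4].

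### 5.1 Interval-restricted co-exposure sets

Let $H'$ be the pool from Theorem 1, let $h'=|H'|$, and let $\mathrm{OPT}'$ be its maximum gain. Lemma 1 and Theorem 1 give $\mathrm{OPT}'\ge1/20$.

To draw a set $R$, choose a uniform user $v$ and a random interval $J$ as in (2). If $s_v\in J$, let $R=\emptyset$. Otherwise, for each $i\in H'$ with $x_i\in J$, search backwards from $v$ with fresh coins, and add $(u,i)$ to $R$ for every user $u$ found.

**Lemma 6.** For every assignment $A$ on $H'$, we have $\Pr[A\cap R\ne\emptyset]=\Delta(A)/n$. Drawing $R$ takes expected time $O(h'(m+n)\,\mathrm{OPT}'/n)$.

*Proof.* The first claim is (2), averaged over $v$ and the live edges. For the second, scanning the pool costs $O(h')$, and each pair $(u,i)\in R$ costs $O(1+\deg^{\mathrm{in}}(u))$. By the first claim, a given pair belongs to $R$ with probability at most $\mathrm{OPT}'/n$. Sum over all pairs, and use $\mathrm{OPT}'\ge1/20$ to absorb the scan. ∎

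### 5.2 Determining the sample size

**Theorem 4.** Under the assumptions of Section 3, a $(1/2-\epsilon)$-approximation to Problem 1 can be found with probability at least $1-1/n$ in expected time

$$O\big(h+k\,h'(m+n)\,\epsilon^{-2}\log(nh)\big),\qquad h'=\min\big\{h,\ O(k\epsilon^{-1}\sqrt n\log(n/\epsilon))\big\}.$$

*Proof.* Compute $H'$. For $g=n,n/2,n/4,\dots$, draw $\lceil C_1kn\ln(nh)/(\epsilon^2g)\rceil$ fresh sets, where $C_1$ is a large constant. Let $\hat\Delta(A)$ be $n$ times the fraction of these sets that meet $A$. Run the greedy algorithm on $\hat\Delta$. Return its solution $A$ if $\hat\Delta(A)\ge2g$ or $g\le1/160$.

The function $\hat\Delta$ is a coverage function, and the feasible assignments form a matroid [1]. Greedy therefore obtains at least half of the maximum of $\hat\Delta$ [19]. With a bucket queue, its time is linear in $nh'$ plus the size of the sample.

There are $O(\log n)$ rounds and at most $(nh+1)^k$ feasible assignments. By Chernoff's bound, with probability at least $1-1/n$ they all satisfy

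$$|\hat\Delta(A)-\Delta(A)|\le\epsilon\max\{g,\mathrm{OPT}'\}$$

in every round. Assume this event.

If $g>\mathrm{OPT}'$, then $\hat\Delta(A)<2g$ and $g>1/160$, so the algorithm continues. If $g\le\mathrm{OPT}'/8$, then $\hat\Delta(A)\ge(1-\epsilon)\mathrm{OPT}'/2\ge2g$, so it stops. Hence it stops with $\mathrm{OPT}'/16<g\le\mathrm{OPT}'$, and

$$\Delta(A)\ge\tfrac12(1-\epsilon)\,\mathrm{OPT}'-\epsilon\,\mathrm{OPT}'\ge(\tfrac12-19\epsilon)\,\mathrm{OPT}.$$

By Lemma 6, round $g$ takes expected time $O(kh'(m+n)\epsilon^{-2}\log(nh)\cdot\mathrm{OPT}'/g)$. The rounds with $g>\mathrm{OPT}'/16$ form a geometric series within the stated bound. Later rounds cost at most $O(n)$ times as much, and they are reached with probability at most $1/n$. Rescaling $\epsilon$ completes the proof. ∎

For constant $\epsilon$ and $k=n^{o(1)}$, Theorem 4 matches the exponent in Theorem 3 throughout the stated ranges of $\alpha$.

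## 6 Conclusions

Under exponential homophily, and for constant budgets and pools with a moderate item on each side, the factor $h$ in the cost of diversity exposure maximization can be replaced by about $\min\{h,\sqrt n\}$. When base rates may reach 1, no further polynomial saving is possible under the $k$-Cycle Hypothesis. The same hypothesis rules out near-linear time with the default parameters of [1]. These are worst-case asymptotic results, and our pruning gives no benefit on a pool as small as the 25 items used there.

Two questions remain open. For a fixed base rate below 1, our bounds match only up to $h=n^{1/4}$, and smaller filters would extend this range. Also, the running time in Theorem 4 grows as $k^2$ on large pools. Theorem 2 shows that pruning without reading the edges cannot avoid one of these two factors, but the methods of [5, 6] may help with the other.

## Appendix: Proof of Lemma 5

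All users of the filter have leaning $z$. For an item of leaning $x$, each edge thus has probability $\beta e^{-\gamma|x-z|}$.

If $\beta=1$, take a path with $t=\lceil\ln(1/\eta)/(\gamma\sigma)\rceil$ edges. It is crossed with probability $e^{-\gamma t|x-z|}$.

Now let $\beta<1$ and $D=\lceil1/\beta\rceil$. Let $R_l$ be the largest integer with $\beta^{R_l}\ge D^{-l}$. Then

$$D^{-l}\le\beta^{R_l}<D^{-l}/\beta,\qquad 1\le R_l-R_{l-1}=O(1).\tag{5}$$

Let $W=D^d$ be the least power of $D$ with $W\ge10t^2/\beta$.

Take layers $0,\dots,t$, each a copy of the set of strings of length $d$ over $D$ symbols. Connect a string in layer $l-1$ to the $D$ strings in layer $l$ obtained by deleting its first symbol and appending a new one. Each such *connection* is a private path of $R_l-R_{l-1}$ edges. Add edges from the entry to all of layer 0, and from all of layer $t$ to the exit. The numbers of users and edges are both $\Theta(tW)=O(t^3)$.

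Routes from layer 0 to layer $t$ correspond to strings of length $d+t$. The $l$-th connection of a route is determined by positions $l,\dots,l+d$. Let $X$ be the number of live routes.

*Distant items.* If $|x-z|\ge\sigma$, then (5) gives

$$\mathbb EX=WD^t\beta^{R_t}e^{-\gamma R_t|x-z|}\le(W/\beta)\,e^{-\gamma t\sigma}.$$

Since $W=O(t^2)$, this is at most $\eta$ for a suitable $t=O(\sigma^{-1}\log\frac1{\sigma\eta})$.

*Matching items.* Let $x=z$. Then $\mathbb EX^2/(\mathbb EX)^2=\mathbb E\beta^{-S}$, where $S$ is the number of edges shared by two independent uniform routes.

The shared connections form maximal runs. A run $[l,l']$ forces the two strings to agree on positions $l,\dots,l'+d$, which has probability $D^{-(l'-l+1)}/W$. Different maximal runs have disjoint ranges of positions, since otherwise all connections between them would be shared too. By (5), the run $[l,l']$ contributes a factor of at most $D^{l'-l+1}/\beta$ to $\beta^{-S}$.

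A given family of $j$ runs therefore contributes at most $(\beta W)^{-j}$ to the expectation. There are at most $t^2$ possible runs, so

$$\mathbb E\beta^{-S}\le\Big(1+\frac1{\beta W}\Big)^{t^2}\le e^{1/10}.$$

By the Cauchy–Schwarz inequality, $\Pr[X>0]\ge e^{-1/10}>1/2$. Given a live route, the two edges joining it to the entry and the exit are both live with probability at least $p_0^2$. ∎
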